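# Waiting Instead of Paging: The Memory Cost of Contiguous KV Caches under Unknown Output Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluid model of Large Language Model (LLM) inference identifies the memory $M^*$ needed to keep up with arrivals. It assumes that any free cell can hold any token, as paging permits. We ask how much memory is needed when output lengths are unknown and each Key-Value (KV) cache is a single interval that grows upward and is never moved or evicted. We consider Poisson arrivals with i.i.d. lengths from a known finite distribution. Memory above $15M^*$ plus one maximal cache always attains the fluid throughput. If generated tokens form a share $\gamma$ of the fluid memory, then $(1+O(\gamma^{3/4}\log^3(2/\gamma)))M^*$ suffices, plus a term independent of the load. In heavy traffic the exponent $3/4$ is optimal in the worst case, whereas known lengths need a relative overhead of at most $\gamma$. Our policies pause prompts during decoding. Without pauses, no constant multiple of $M^*$ suffices for all workloads.

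## 1 Introduction

A KV cache gains one token per iteration, and its final size is revealed only when generation stops. Early serving systems therefore reserved a contiguous buffer of maximal length for every prompt. Paging [Kwon et al., 2023] removed most of this waste, and scheduling theory has since treated memory as one divisible budget. In particular, the fluid equilibrium of Ao et al. [2025] charges a prompt for only half of its output, because young caches leave room that older ones can use.

The Nested WAIT algorithm of Ao et al. also uses a second tool: it holds unfinished prompts in GPU memory until they may proceed. This suggests a question. *Can waiting alone keep memory near the fluid level, without paging, copying or length prediction?* The difficulty is that a waiting cache is itself an obstacle to the cache below it, so delays can cascade. To our knowledge, no earlier work bounds the memory needed in this setting.

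**Contributions:** For i.i.d. lengths from a known finite distribution and caches that grow upward, we prove three results.

- **Cone WAIT:** A simple admission rule attains the fluid throughput with $15M^*+O(1)$ memory. The factor does not depend on the distribution or on the maximal output length.
- **Spacer WAIT:** Moving empty space toward old prompts reduces the factor to $1+O(\gamma^{3/4}\log^3(2/\gamma))$. Contiguity is thus nearly free in heavy traffic when inputs dominate memory.
- **Lower bounds:** Some workloads require a factor $1+\Omega(\gamma^{3/4})$ in heavy traffic, even if caches may be moved at a positive cost. Without pauses, the factor can grow linearly in the maximal output length.

The results concern memory and throughput. Mean latency is finite, but we do not optimize it. Appendix A discusses related work.

## 2 Model

We add memory addresses to the model of Ao et al. [2025]. There are finitely many prompt types, and type $j$ has:

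- Poisson arrival rate $\lambda p_j$, where $\sum_j p_j=1$
- Input length $l_j\ge1$
- Output length $l'_j\ge0$

The *workload* is the law of the lengths $(l,l')$ of a random prompt. A prompt runs stages $0,\dots,l'$, at most one per iteration, so it needs $N=l'+1$ iterations. The scheduler knows the workload and the arrival rate. It sees $l$ on arrival and learns $l'$ on completion.

**Contiguous memory:** Memory consists of cells $0,\dots,C-1$. A prompt receives a *base* $x$ when it is admitted and runs stage 0. At stage $k$ it occupies $[x,x+l+k)$, and it releases these cells after its last stage. Resident caches must be disjoint. A resident prompt left out of the batch is *paused* and keeps its cells. A prompt is *blocked* if the next cell it needs belongs to another cache.

**Batching dynamics:** An iteration takes time $d_0+d_1M$, where $d_0,d_1>0$ and $M$ is the total size of the caches in the batch.

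**Objective:** Let $\mathbf{Throughput}^{(T,\pi)}$ be the number of stages that policy $\pi$ processes by time $T$, divided by $T$. We seek the least memory $C^*$ for which some policy has expected throughput tending to $\mathbf{Throughput}^*=\lambda\,\mathbb E N$.

## 3 Fluid Benchmark and Packing Rules

The mean number of cell-iterations that a prompt uses while running is

$$A=\mathbb E\big[N(l+l'/2)\big]=\mathbb E\big[(l-\tfrac12)N\big]+\tfrac12\,\mathbb E N^2 .$$

Define the load, the fluid memory and the *decode share* by

$$\rho=d_1\lambda A<1,\qquad M^*=\frac{d_0\lambda A}{1-\rho},\qquad \gamma=\frac{\mathbb E N^2}{2A}\in(0,1).$$

Up to half a token per prompt, $\gamma$ is the fraction of the fluid memory held by generated tokens. *Heavy traffic* means $\rho\uparrow1$ with the workload fixed, so that $M^*\to\infty$.

We treat input lengths separately. Write $A_l$ and $\gamma_l$ for the quantities above conditional on input length $l$.

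A *packing rule* for length $l$ starts from empty memory with an unlimited supply of such prompts. It only uses bases from which their longest possible cache would fit below address $C$. The rule has *cost* $c_l$ if, for arbitrarily large $\tau$, it admits at least $(C-C_0)\tau/c_l$ prompts in expectation during the first $\tau$ iterations. Here $C_0$ must not depend on $C$ or $\tau$.

**Lemma 3.1.** *Suppose each input length has a packing rule of cost $c_l$, with a common $C_0$. If*
$$C>\frac{\mathbb E c_l}{A}\,M^*+C_0,$$
*then some policy $\pi$ that never moves or evicts a cache has finite mean latency and*
$$\mathbf{Throughput}^*-\mathbb E\big[\mathbf{Throughput}^{(T,\pi)}\big]=O(1/T).\tag{1}$$

As in WAIT, the policy waits for a threshold number of arrivals. It then serves that cohort one input length at a time.

**Known lengths:** If $l'$ were known, slots of size $l+l'$ would have cost $N(l+l')$, whose mean is at most $(1+\gamma)A$. The same lemma, applied type by type, shows that $(1+\gamma)M^*+O(1)$ memory would then suffice.

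## 4 Cone WAIT for Arbitrary Workloads

Fix an input length $l$. Each resident prompt forbids admissions in a region that widens with its age, in both directions, whether or not the prompt is running.

**Algorithm 1** Cone WAIT

```
Set β = 1/(10 A_l) and C_0 = max_j (l_j + l'_j)
for each iteration t do
    for x = 0, ..., C − C_0 − 1 do
        (x,t) is forbidden if a resident prompt, admitted at
            base x' in iteration t' ≤ t, has |x − x'| < l + t − t'
        if (x,t) is not forbidden, admit at base x with probability β
    end for
    Run every prompt that is not blocked
end for
```

**Theorem 4.1** (Constant Factor)**.** *Cone WAIT has cost $15A_l$. Hence, for every workload and every $\rho<1$, any memory*
$$C>15M^*+\max_j(l_j+l'_j)$$
*gives finite mean latency and (1), with no moves or evictions.*

The cones confine the possible blockers of a prompt to fewer than $N^2$ address-time pairs, however long any prompt waits. Cascades are then dominated by a subcritical branching structure. The proof is in Appendix B.

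## 5 Spacer WAIT for Small Decode Share

When inputs dominate, we divide memory into *lanes* slightly wider than an input. A prompt that outgrows its lane should not cost a whole extra lane, so we keep some additional empty intervals, called *spacers*, between the lanes.

**Key idea:** When a lane is between prompts, a spacer can cross it for free, since this changes only the base of the next admission. Spacers can therefore travel toward prompts that turn out to be long. They approach from both sides, so that a later neighbor also has room.

**Layout:** Fix $l$, and take expectations conditional on it. Let $\sigma=\lceil \mathbb EN^2/\mathbb EN\rceil$. In this section and its proofs, time is measured in units of $\sigma$ iterations. Thus a prompt has *length* $\nu=N/\sigma$, and its *age* is the time since admission. Let $w$ be a large power of two, put $\Lambda=\log_2w$ and $H=w^3$, and assume
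$$l\ge24\Lambda H\sigma.\tag{2}$$

- There are $n$ lanes of $l+w\sigma$ cells each. Here $n$ is the largest multiple of $w^2$ with $n(l+25\Lambda^2w\sigma)+\max_jl'_j\le C$.
- For each *level* $S\in\{w,2w,4w,\dots,H/2\}$, the lanes are partitioned into *blocks* of $S/w$ consecutive lanes.
- Each level-$S$ block owns spacers $U_u$ and $L_u$ for $u\in\{1,2,4,\dots,S/2\}$, and one more spacer $V$. Each has $2S\sigma$ cells.
- A spacer sits in a *gap* of its block: between two of its lanes, or at either end. Lanes and spacers are laid end to end, which determines each lane's current base.

There are $2\Lambda$ levels and at most $6\Lambda$ spacers per block. Spacers therefore use at most $24\Lambda^2w\sigma$ cells per lane, and the layout fits.

A prompt starts *attached* to its lane and may later become permanently *detached*. A detached prompt keeps its cells and its lane index, but the layout ignores it.

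**Algorithm 2** Spacer WAIT

```
Start with each U_u and V at the top of its block, each L_u at the bottom
for each iteration do
  1. Each level-S spacer picks a direction, looking only at the
     attached prompts of its own block:
       U_u: down if a prompt of age ≥ u is below it; otherwise up
       L_u: up if a prompt of age ≥ u is above it and no prompt
            of age ≥ S/2 is below it; otherwise down
       V:   down if a prompt of age ≥ S/2 is below it and above
            U_{S/2}; otherwise up
     Each spacer then moves until it meets a lane holding an
     attached prompt, or the end of its block
  2. Detach an attached prompt of age a if
       (i)   a ≥ H, or
       (ii)  S ≤ a < 2S for a level S, and the gap directly above its
             lane has no spacer of its level-S block (it is "starved"), or
       (iii) it is blocked
  3. A lane is closed if it holds a prompt, or is within 1 + a/H lanes
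     of a detached prompt of age a. Admit at the base of every other lane
  4. Run every prompt that is not blocked
end for
```

Let $\psi(\gamma)=\gamma^{3/4}\big(4+\ln(1/\gamma)\big)^3$.

**Theorem 5.1** (Small Overhead)**.** *There is an absolute constant $K$ with the following property. For every workload there is a constant $C_0$ such that, for every $\rho<1$, any memory*
$$C>\big(1+K\psi(\gamma)\big)M^*+C_0$$
*gives finite mean latency and (1), with no moves or evictions.*

The policy uses Spacer WAIT for input lengths with small $\gamma_l$, and Cone WAIT for the rest. Up to logarithms, spacers cost a fraction $w\gamma$ of memory and detached prompts cost a fraction $w^{-3}$. Balancing the two gives the exponent. The proof is in Appendix C.

## 6 Lower Bounds

The lower bounds hold for a larger class of policies. These may also *remove* a resident cache, at a cost of $d_2>0$ units of GPU time per removal. The cache may be restored in any free interval, at once or later, with its progress intact. The constant $d_2$ is arbitrary but fixed.

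**Theorem 6.1** (Optimal Exponent and Necessity of Pauses)**.** *Let $B\ge4$ be an integer. Let $l'=2B$ with probability $B^{-2}$, and $l'=1$ otherwise. The following hold even with removals.*

*(a) If every input has length $B^4$, then $\frac43B^{-4}\le\gamma\le\frac94B^{-4}$ and*
$$\liminf_{\rho\uparrow1}\frac{C^*}{M^*}\ge1+\frac{\gamma^{3/4}}{40}.$$

*(b) If every input has length 1 and policies may not pause resident prompts, then*
$$\liminf_{\rho\uparrow1}\frac{C^*}{M^*}\ge1+\frac{B-2}{6}.$$

By Theorems 5.1 and 6.1(a), the worst heavy-traffic overhead among workloads with decode share at most $\gamma$ is $\gamma^{3/4}$, up to a factor $O(\log^3(2/\gamma))$. The proof is in Appendix D.

## 7 Conclusion

For i.i.d. workloads in heavy traffic, paging saves at most a constant factor of memory over contiguous caches that never move, provided prompts may wait. Unknown output lengths raise the worst-case overhead from at most $\gamma$ to about $\gamma^{3/4}$.

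**Future directions:** We have not found the best constant in Theorem 4.1 or removed the logarithms in Theorem 5.1. The constants in Theorem 5.1 and the cohort sizes are large, and we have not tested the algorithms experimentally. Good latency bounds and caches that grow at both ends also remain to be studied.

## A Related Work

**Inference scheduling.** The iteration-time model, the benchmark $M^*$, accumulation thresholds and resident waiting are taken from Ao et al. [2025]. Other work studies competitive scheduling [Jaillet et al., 2025; Feng et al., 2026], stability [Nie et al., 2026; Dong and Cao, 2026] and eviction dynamics [Ao et al., 2026]. These analyses constrain the sum of the cache sizes and do not assign addresses.

**Contiguous caches.** vAttention [Prabhu et al., 2024] keeps virtual addresses contiguous while mapping physical pages on demand. ODMA [Zou et al., 2025] keeps caches contiguous on accelerators where scattered access is slow. It uses length predictions, migrates caches that overflow, and is evaluated empirically.

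**Storage allocation.** For adversarial requests of fixed sizes that must be placed immediately, fragmentation costs a logarithmic factor [Robson, 1974]; see Bender et al. [2026] for recent results. Standard treatments of growing arrays and of reallocation split or copy the data [Knuth, 1997; Tarjan and Zwick, 2022; Farach-Colton et al., 2024]. Our policies do neither, and rely on random lengths and the freedom to delay growth.

**Techniques.** Bounding chains of overlapping random objects by a branching structure is standard in continuum percolation [Hall, 1985] and spatial queueing [Baccelli and Foss, 2011]. Managing slack over dyadic blocks recalls sparse tables [Itai et al., 1981], where the stored items are moved.

## B Proof of Theorem 4.1

All expectations are conditional on $l$.

**Feasibility.** During iteration $t$, a prompt admitted at $(x',t')$ lies inside $[x',x'+l+t-t')$. A prompt admitted at a pair $(x,t)$ that is not forbidden is disjoint from this interval.

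**Possible blockers.** Give every *site* $z=(x,t)$, with $0\le x<C-C_0$ and $t\in\mathbb Z$, an independent copy $N_z$ of $N$. Mark each site independently with probability $\beta$. We may assume that the algorithm admits at the marked sites that are not forbidden, and that the prompt admitted at $z$ needs $N_z$ iterations. Let $R_z$ be the number of iterations for which that prompt is resident.

Suppose $z'=(x',t')$ blocks $z=(x,t)$, and put $e=x'-x-l$. The prompt at $z$ needs cell $x'$ for stage $e+1$, so $0\le e\le N_z-2$. The later of the two prompts was admitted while the earlier was resident, so $|t-t'|\le e$. Hence
$$u:=e+1+t-t'\in\{1,\dots,2e+1\}.$$
If $z'$ is the last blocker of $z$, then stage $e+1$ runs in iteration $t'+R_{z'}$, and $R_z=N_z+R_{z'}-u$.

For every site, define by downward induction on the address
$$\hat R_z=N_z+D_z,\qquad D_z=\max_{z'}(\hat R_{z'}-u)^+ .$$
The maximum is over marked sites with $0\le e\le N_z-2$ and $1\le u\le2e+1$, and is zero if there are none. By induction, $R_z\le\hat R_z$ for every admitted prompt.

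**Moments.** The variable $\hat R_{z'}$ depends only on $N_{z'}$ and on sites of higher address. Its law does not depend on $t'$. Let $\mu_i=\max_z\mathbb E\hat R_z^i$, which is finite.

There are at most $N_z^2$ candidate sites $z'$. Bounding the maximum by a sum gives
$$\mathbb E[D_z\mid N_z]\le\beta N_z^2\mu_1,\qquad \mathbb E[D_z^2\mid N_z]\le\beta N_z^2\mu_2 .$$
Summing over $u$ first, and using $\sum_{u\ge1}(r-u)^+\le r^2/2$, also gives
$$\mathbb E[D_z\mid N_z]\le\beta N_z\mu_2/2.$$
Therefore
$$\mu_1\le\mathbb EN+\beta\mu_1\mathbb EN^2,\qquad \mu_2\le\mathbb EN^2+2\beta\mu_2\mathbb EN^2 .$$
Since $\beta\,\mathbb EN^2\le1/5$, we obtain $\mu_1\le\frac54\mathbb EN$ and $\mu_2\le\frac53\mathbb EN^2$.

**Admissions.** A prompt resident for $R$ iterations forbids at most
$$\sum_{a=0}^{R-1}(2l+2a-1)=(2l-2)R+R^2$$
sites. With $\hat R_z$ in place of $R$, this has mean at most $\frac{10}3A_l$ and is independent of the mark at $z$. Among the $(C-C_0)\tau$ sites of the first $\tau$ iterations, the expected forbidden fraction is therefore at most $\frac{10}3A_l\beta=\frac13$.

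Whether a site is forbidden is decided before its mark is examined. The expected number of admissions is thus at least
$$\tfrac23\beta(C-C_0)\tau=\frac{(C-C_0)\tau}{15A_l}.$$
Lemma 3.1 completes the proof. ∎

## C Proof of Theorem 5.1

We write $\lesssim$ for inequality up to an absolute constant, and take $w$ larger than an absolute constant. Fix $l$ and assume (2). Run Spacer WAIT with admissions during $[0,T_0)$, for an integer $T_0$, and then let the remaining prompts finish.

### C.1 Three Lemmas

Call a prompt *long* if its length exceeds $w$. Write $J\to J'$ if $J'$ ever blocks $J$. Define
$$f(x)=x+x^2/H,\qquad g(x)=\min(x,H).$$
The following lemmas are proved in Appendix E.

**Lemma C.1.** *Spacer WAIT keeps caches disjoint, and every detached prompt is long.*

*(a) Let $J\to J'$, with admission times $t,t'$ and lengths $\nu,\nu'$. Then $J$ is long, and $J'$ is $d\ge1$ lanes higher. If $d=1$, then $-g(\nu')\le t'-t\le g(\nu)$. If $d\ge2$, then $|t'-t|\le(d-1)H<\nu$.*

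*(b) A detached prompt that has length less than $H$ and was not starved has exactly one blocker. That blocker is detached and lies in the next lane. No two such prompts share a blocker.*

A *site* is now a pair $z=(i,s)$, with $i$ a lane and $s\in\mathbb Z$. Its prompts are those admitted to lane $i$ during $[s,s+1)$.

**Lemma C.2.** *The process can be coupled with i.i.d. variables $\xi_z\ge1$, with $\mathbb E\xi_z^2\le4$, so that the following holds. Each site has at most one prompt of length greater than 1, and that prompt has length $\xi_z$.*

We call that prompt the site's *main prompt*. We say that $z$ is starved if its main prompt exists and is starved.

**Lemma C.3.** *For distinct sites $z=(i,s)$ and $z'=(i',s')$,*
$$\mathbb P(z\text{ is starved}\mid\xi_z)\lesssim\frac{\Lambda^6}{w^2},\tag{3}$$
$$\mathbb P(z\text{ is starved}\mid\xi_z,\xi_{z'})\lesssim\frac{\Lambda^3}{w}+\frac{\Lambda^2g(\xi_z)}{w(1+|s-s'|)}.\tag{4}$$

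### C.2 Lost Lane-Time

Let $R_J$ be the residence time of $J$. During $[0,T_0)$, a lane fails to run only if it is within $1+a/H$ lanes of a detached prompt of age $a$. The lost lane-time is therefore at most
$$3\sum_{J\text{ detached}}f(R_J).$$

A prompt of length $\nu$ finishes at most $\nu$ after its last blocker does. By Lemma C.1(a), that blocker was admitted at most $\nu$ after it. Hence
$$R_J\le2\nu+\max_{J\to J'}R_{J'},$$
with an empty maximum equal to zero. A prompt that is not long is never blocked, and so resides for at most $w$.

Iterating, each detached $J$ starts a path $J=J_0\to\dots\to J_r$ of long prompts, with lengths $\xi_0,\dots,\xi_r$, such that $R_J\le3\sum_q\xi_q$. By Cauchy–Schwarz, $f(R_J)\le18\sum_q2^qf(\xi_q)$.

Let $X_q$ be the sum of $f(\xi_q)$ over all $q$-edge paths of long prompts that start at a detached prompt. We have shown that
$$\text{lost lane-time}\le54\sum_{q\ge0}2^qX_q.\tag{5}$$

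Put $Z=nT_0$, the number of sites at which admissions can occur. Since $g\le f$, $f(x)g(x)\le2x^2$ and $\mathbb E\xi^2\le4$,
$$\mathbb E\big[f(\xi)^ag(\xi)^b\,\mathbf 1\{\xi>w\}\big]\le8w^{a+b-2}\qquad(a,b\in\{0,1\}),\tag{6}$$
$$\mathbb E\big[f(\xi)\mathbf 1\{\xi\ge H\}\big]\le8/H,\qquad\mathbb P(\xi\ge H)\le4/H^2.\tag{7}$$

**Paths with at least two edges.** Consider an edge between long prompts of lengths $\xi$ and $\xi'$. By Lemma C.1(a), the offset between their sites has at most $3(g(\xi)+g(\xi'))$ possible values with $d=1$, and at most $3\xi^2/H$ with $d\ge2$. The total is at most $3(f(\xi)+g(\xi'))$.

The sites of a path lie in distinct lanes, so their variables are independent. Give each $q$-edge path of long prompts a weight $\omega$, equal to either $f(\xi_q)$ or $g(\xi_0)$. The expected total weight is at most
$$Z\,\mathbb E\Big[\omega\prod_{r=0}^q\mathbf 1\{\xi_r>w\}\prod_{r=1}^q3\big(f(\xi_{r-1})+g(\xi_r)\big)\Big]\le Z\Big(\frac{48}w\Big)^{q+1}.\tag{8}$$
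To check this, expand the last product into $2^q$ terms. Each term has $q+1$ factors $f$ or $g$, including $\omega$, and each variable receives at most one of each. By (6), each term has mean at most $3^q8^{q+1}w^{-(q+1)}$.

It follows that $\sum_{q\ge2}2^q\,\mathbb EX_q\lesssim Z/w^3$.

**Pairs involving a seed.** Call a prompt a *seed* if it is starved or has length at least $H$. Consider ordered pairs of a seed $J$, of length $\xi$, and a long prompt $J'$, of length $\xi'$. Let $Y$ be the sum of $f(\xi')$ over those pairs for which either $J\to J'$, or $J'\to J$ with adjacent lanes.

There are at most $6(f(\xi)+g(\xi'))$ possible offsets. By (6) and (7), seeds with $\xi\ge H$ contribute
$$\lesssim Z\Big(\frac1{Hw}+\frac1{H^2}\Big)$$
to $\mathbb EY$.

Any other seed is starved, its partner lies in an adjacent lane, and $|s-s'|\le g(\xi)+g(\xi')+1\le3H$. Summing (4) over these offsets gives $\lesssim\Lambda^3(g(\xi)+g(\xi'))/w$. Multiplying by $f(\xi')\mathbf 1\{\xi,\xi'>w\}$ and applying (6), we conclude that
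$$\mathbb EY\lesssim Z\Lambda^3/w^3 .$$

**Paths with no edge.** By (3), (6) and (7), seeds contribute $\lesssim Z\Lambda^6/w^3$ to $\mathbb EX_0$.

A detached prompt that is not a seed has a detached blocker in the next lane, by Lemma C.1(b). If that blocker is a seed, the prompt's contribution is counted in $Y$. Otherwise the blocker has a detached blocker of its own, so the prompt starts a two-edge path of long prompts. Since $\xi_0<H$, we have $f(\xi_0)\le2g(\xi_0)$, and (8) applies. Altogether,
$$\mathbb EX_0\lesssim Z\Lambda^6/w^3.$$

**Paths with one edge.** Edges leaving seeds are counted in $Y$. The other edges end at distinct detached prompts, by Lemma C.1(b). Thus $X_1\le Y+X_0$.

By (5), the expected lost fraction of lane-time is $\delta\lesssim\Lambda^6/w^3$.

### C.3 Choice of Parameters

In $\tau=\sigma T_0$ iterations, the rule processes at least $(1-\delta)n\tau$ stages in expectation. By Wald's identity, it admits at least $(1-\delta)n\tau/\mathbb EN$ prompts in expectation.

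We have $l\,\mathbb EN\le A_l$ and $\sigma\,\mathbb EN\le2\,\mathbb EN^2=4\gamma_lA_l$. The rule therefore has cost
$$\frac{(l+25\Lambda^2w\sigma)\,\mathbb EN}{1-\delta}\le A_l\,\frac{1+100\Lambda^2w\gamma_l}{1-\delta},$$
where $C_0$ absorbs $\max_jl'_j$ and the rounding of $n$.

Let $w$ be the least power of two that is at least $\gamma_l^{-1/4}\ln(1/\gamma_l)$. Since $l\,\mathbb EN\ge(1-\gamma_l)A_l$, we have $l/\sigma\ge(1-\gamma_l)/(4\gamma_l)$. So $w$ is large and (2) holds whenever $\gamma_l$ is below an absolute constant. Both $\Lambda^2w\gamma_l$ and $\delta$ are then $\lesssim\psi(\gamma_l)$. For larger $\gamma_l$, use Theorem 4.1. In all cases we obtain cost $c_l=A_l(1+K'\psi(\gamma_l))$, with $K'$ absolute.

Finally, average over $l$. On $(0,1]$, the function $\psi$ increases and $\psi(x)/x$ decreases. Hence $\psi(\gamma_l)\le\psi(\gamma)(1+\gamma_l/\gamma)$. Since $\mathbb E[A_l\gamma_l]=A\gamma$, we get $\mathbb Ec_l\le A(1+2K'\psi(\gamma))$. Lemma 3.1 completes the proof. ∎

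## D Proof of Theorem 6.1

Put $p=B^{-2}$. Direct calculation gives $2\le\mathbb EN\le5/2$ and $8\le\mathbb EN^2\le9$. In part (a), $2B^4\le A\le3B^4$, which gives the stated range for $\gamma$. In part (b), $A\le6$.

**Accounting.** Fix a policy that attains the benchmark with memory $C$. The expected number of unfinished prompts at time $T$ is then $o(T)$. Up to time $T$, let $I$ count completed iterations and let $G$ count removals. Let $W$ count the cell-iterations in which a cell is free or held by a paused prompt. Counting cells and counting GPU time give
$$C\,\mathbb EI=\lambda AT+\mathbb EW+o(T),\qquad d_0\mathbb EI+d_2\mathbb EG\le(1-\rho)T+o(T).\tag{9}$$
Consequently,
$$\frac C{M^*}\ge1+\liminf_{T\to\infty}\frac{\mathbb EW}{\lambda AT}.\tag{10}$$

**Four cases.** When a prompt $J$ runs stage 1, examine the $B$ addresses directly above its cache during that iteration. Let $Q_1,\dots,Q_4$ count the following outcomes. Their sum has mean $\lambda T-o(T)$.

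1. *All $B$ addresses are free cells.* These cell-iterations are disjoint for different prompts, so $BQ_1\le W$.

2. *The first obstruction is the end of memory.* This can happen only to the highest cache, so $Q_2\le I$.

3. *The first obstruction is a prompt $J'$ that finished stage 1 in an earlier iteration.* Then $J'$ has output length $2B$, and it plays this role at most once per iteration. It is either running one of its later stages or paused on at least $l$ cells. Thus
$$\mathbb EQ_3\le2Bp\lambda T+\mathbb EW/l.$$
The last term is absent if pauses are forbidden.

4. *The first obstruction is a prompt $J'$ that had not finished stage 1 before this iteration.* The scheduler has no information about either output length. Given the history, both equal $2B$ with probability $p^2$. Call this event a *collision*.

A collision lasts until $J'$ completes or one of the two prompts is removed. While it lasts, $J$ can run at most $B-1$ further stages, so $J$ cannot complete. The prompt $J'$ needs at least $2B-1$ further iterations. A collision that ends without a removal therefore pauses $J$ for at least $B$ iterations.

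Distinct collisions have distinct lower prompts $J$. One removal ends at most $B+1$ collisions, and at most $C$ are in progress at time $T$. The expected number that end without a removal is thus at least
$$p^2\,\mathbb EQ_4-(B+1)\,\mathbb EG-C.\tag{11}$$

Below, $\varepsilon$ denotes any quantity bounded by $K_1(1-\rho)T+o(T)$, where $K_1$ depends only on $B,d_0,d_2$. By (9), this includes $\mathbb EI$ and $\mathbb EG$.

**Part (a).** Each collision counted in (11) adds at least $Bl$ to $W$. Since $lp^2=1$, we get $B\,\mathbb EQ_4\le\mathbb EW+\varepsilon$. Also $B\,\mathbb EQ_3\le2\lambda T+\mathbb EW$. Adding the four cases gives
$$3\,\mathbb EW\ge(B-2)\lambda T-\varepsilon.$$
Now use (10) and let $\rho\uparrow1$, so that $\lambda\to1/(d_1A)$. The lower limit of $C^*/M^*-1$ is at least
$$\frac{B-2}{3A}\ge\frac1{18B^3}\ge\frac{\gamma^{3/4}}{40}.$$

**Part (b).** No collision can end without a removal, so (11) gives $\mathbb EQ_4\le\varepsilon$. Also $B\,\mathbb EQ_3\le2\lambda T$. Hence $\mathbb EW\ge B\,\mathbb EQ_1\ge(B-2)\lambda T-\varepsilon$. The claim follows from (10) and $A\le6$. ∎

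## E Proof of Lemmas

### E.1 Proof of Lemma 3.1

A *round* runs a packing rule for $\tau$ iterations and then empties the memory. The highest cache is never blocked, so emptying takes at most $C\max_j(l'_j+1)$ iterations. The numbers admitted in successive rounds are i.i.d. and at most $C\tau$. By Wald's identity, serving $q$ prompts takes at most
$$\frac{(q+C\tau)\,c_l}{(C-C_0)\tau}$$
rounds in expectation. If the supply runs out during the last round, the scheduler simulates the missing prompts without processing them.

Group arrivals into consecutive cohorts of size $Q$. Serve the cohorts in order, each one input length at a time. For any $\eta>0$, choosing $\tau$ and then $Q$ large makes the mean service time of a cohort at most
$$Q\Big(d_1A+(1+\eta)\frac{d_0\,\mathbb Ec_l}{C-C_0}\Big).$$
By the hypothesis on $C$, this is less than $Q/\lambda$ for small $\eta$.

The cohorts thus form a GI/GI/1 queue with load below one. Its interarrival and service times have exponential tails, and hence so do its regeneration cycles. Mean latency is therefore finite, and the expected number of unfinished prompts is bounded uniformly in time. This gives (1). ∎

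### E.2 Proof of Lemma C.1

**Geometry.** Let $y_i$ be the base of lane $i$ when all spacers are at the tops of their blocks. Then $y_{i+1}-y_i\ge l$. Only spacers of blocks containing lane $i$ can cross it, and their total size is at most $12\Lambda H\sigma\le l/2$. Every base used in lane $i$ therefore lies in $[y_i,y_i+l/2]$.

It follows that bases are ordered by lane. Bases in lanes $d\ge2$ apart differ by at least
$$dl-l/2\ge l+(d-1)H\sigma.\tag{12}$$

**Feasibility.** No spacer crosses a lane with an attached prompt, so that prompt stays at its lane's base. In the iteration at which it has age $a$, a prompt needs at most $l+a\sigma$ cells. If it is attached and neither (i) nor (ii) applies, these cells lie within its lane and the gap above. They do not meet any other lane.

An open lane is at distance $d>1+a/H$ from any detached prompt of age $a$. By (12), a prompt admitted there avoids the first $l+a\sigma$ cells from that prompt's base. Caches therefore remain disjoint, and no admission takes a cell that a resident needs in the same iteration. In particular, attached prompts never pause, so an attached prompt's age is less than its length.

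**Part (a).** Since $J$ and $J'$ coexist, the later one was admitted while the earlier one was resident.

If $d=1$, the earlier prompt was then attached, because otherwise the lane would have been closed. This gives the bounds on $t'-t$. It also shows that the bases differ by at least $l+w\sigma$, so $\nu>w$.

If $d\ge2$, then (12) gives $\nu>(d-1)H$. At the later admission, the earlier prompt was either attached, with age less than $H$, or detached, with age $a$ satisfying $d>1+a/H$. Either way, $|t'-t|\le(d-1)H$.

Each of (i), (ii) and (iii) now implies that the detached prompt is long.

**Part (b).** Such a prompt $J$ is detached by (iii) alone. By (a), its blocker $J'$ is in the next lane. That lane stays closed until $J$ completes, so $J$ has no other blocker.

When $J$ is detached, the cell it needs lies below the current base of the next lane. This cell is the base of $J'$, so $J'$ was detached earlier. From the detachment of $J'$ until its completion, the lane below it admits nothing. Hence $J$ is the only such prompt blocked by $J'$. ∎

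### E.3 Proof of Lemma C.2

Give each site an independent i.i.d. sequence $\nu_1,\nu_2,\dots$ of lengths, used in order by its prompts. Let $r^*$ be the first index with $\nu_1+\dots+\nu_{r^*}\ge1$, and put $\xi=\max(1,\nu_{r^*})$. A lane holds one prompt at a time, so the site admits at most $r^*$ prompts. Those with index below $r^*$ have length less than 1.

The choice of $\sigma$ gives $\mathbb E\nu^2\le\mathbb E\nu$. By Wald's identity,
$$\mathbb E\xi^2\le1+\mathbb Er^*\,\mathbb E\nu^2\le1+\mathbb E\sum_{r\le r^*}\nu_r\le2+\mathbb E\xi\le2+\sqrt{\mathbb E\xi^2}.$$
Hence $\mathbb E\xi^2\le4$. ∎

### E.4 Proof of Lemma C.3

Fix a level $S$ and the block containing $z$. The block has $k=S/w$ lanes. Put $h=S/2$. We regard the algorithm as running on empty memory at negative times, which agrees with its initial state.

**Step 1: Clear windows.** Let $F$ be a set of at most two sites, and call their main prompts *exceptional*. Let $\tilde\xi$ equal 1 on $F$ and $\xi$ elsewhere. A non-exceptional prompt of site $(j,r)$ can be attached only during the *span* $[r,r+2\tilde\xi_{j,r})$.

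For a power of two $u\le h$, put $b=u/(64\Lambda)$ and
$$\phi_j(t)=\max\Big(\{t\}\cup\{r+2\tilde\xi_{j,r}:\ r\le t,\ \tilde\xi_{j,r}\le b\}\Big).$$
For an integer $v$, let $\mathcal C_F(v,u)$ be the event that both of the following hold for the window $[v-u,v+3u]$.

- **(C1)** Every site of the block whose span meets the window has $\tilde\xi\le b$.
- **(C2)** For each integer $t$ in the window, composing the $k$ maps $\phi_j$ in increasing or in decreasing lane order sends $t$ to at most $t+u/2$.

This event is independent of the variables on $F$. It forces $b\ge1$, and it has two consequences within the window.

- **(P1)** Every attached non-exceptional prompt of the block has age less than $u$.
- **(P2)** Suppose a spacer keeps one direction throughout a subinterval $[t,t+u]$, and no attached exceptional prompt lies between it and a given gap in that direction. Then it has reached that gap after the move at time $t+u$.

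Property (P1) follows from (C1). For (P2), recall that spacers move before admissions. A spacer stopped at lane $j$ at time $t_0$ therefore crosses as soon as the current prompt is no longer attached. By (C1), this happens by time $\phi_j(t_0)$. Each $\phi_j$ is nondecreasing and satisfies $\phi_j(t)\ge t$. So (C2) bounds the arrival time by $\lceil t\rceil+u/2\le t+u$.

**Step 2: Windows are usually clear.** We show that
$$\mathbb P\big(\mathcal C_F(v,u)\text{ fails}\big)\lesssim k\Lambda^2/u.\tag{13}$$
This is trivial unless $b\ge1$ and $u\ge88k$, which we now assume.

By a union bound, (C1) fails with probability at most
$$k\,\mathbb E\big[(5u+2\xi)\mathbf 1\{\xi>b\}\big]\le k\Big(\frac{20u}{b^2}+\frac8b\Big)\lesssim\frac{k\Lambda^2}u.$$

In (C2), each map adds an increment $D\in[0,2b]$. Conditional on the preceding lanes, its mean is at most
$$\sum_{r\ge0}\mathbb E(2\xi-r)^+\le\mathbb E[2\xi+2\xi^2]\le12.$$
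By convexity, the conditional mean of $e^{D/(2b)}$ is at most $1+6(e-1)/b\le e^{11/b}$. The increments therefore sum to more than $u/2$ with probability at most
$$\exp\big((11k-u/4)/b\big)\le e^{-8\Lambda}\le w^{-11}.$$
A union bound over starting times and directions gives
$$\mathbb P\big(\text{(C2) fails}\big)\lesssim w^{-8}.\tag{14}$$
Since $u\le w^3$, this proves (13).

**Step 3: Clear windows prevent starvation.** Let $\Delta=|s-s'|$. We claim that $z$ is not starved at level $S$ in either of the following cases.

- **(A)** $F=\{z\}$, and $\mathcal C_F(s,h)$ holds.
- **(B)** $F=\{z,z'\}$ and $\Delta\ge4$, and the four events $\mathcal C_F(s,h)$, $\mathcal C_F(s',h)$, $\mathcal C_F(s,u)$, $\mathcal C_F(s',u)$ hold. Here $u$ is the largest power of two with $u\le\min(\Delta/4,h)$.

Suppose instead that the main prompt $J$ of $z$, admitted at time $t$, is starved at level $S$. Then $J$ is attached during every move after its admission, up to and including time $t+S$. Let $J'$ be the other exceptional prompt, if there is one in this block.

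From time $t+h$, any $U$- or $L$-spacer above $J$ heads down for as long as $J$ is attached. So does $V$, if $V$ is above $J$ and $U_h$ is below $J$. It suffices to find one such spacer that is never separated from $J$ by an attached $J'$ during $[t+h,t+S]$. By (P2), this spacer reaches the gap above $J$ by time $t+S$. It then stays there while $J$ is attached, which contradicts starvation.

Let $J_1$ be the first exceptional prompt admitted in the block, at time $t_1$. By (P1) and (P2) on $[t_1-h,t_1]$, both $U_h$ and $V$ are at the top of the block when $J_1$ is admitted.

The spacer $V$ is also at the top when $J$ is admitted. This needs proof only if $J_1=J'$. In that case $U_h$ and $V$ remain above $J'$ while $J'$ is attached. So $J'$ neither sends $V$ down nor obstructs its way up, and (P1) and (P2) apply on $[t-h,t]$.

Thus either $U_h$ is above $J$, or $V$ is above $J$ and $U_h$ is below it. This supplies the required spacer unless $J'$ is attached in a higher lane at some time in $[t+h,t+S]$. In particular, case (A) is settled.

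In the remaining situation, we are in case (B). The second exceptional prompt is admitted at a time $t_2$ when $J_1$ is still attached, and $t_2-t_1\ge\Delta-1\ge2u$. By (P1) and (P2) on $[t_1-u,t_1]$, the spacer $U_u$ is above $J_1$ and the spacer $L_u$ is below it.

Throughout $[t_2-u,t_2]$, the prompt $J_1$ is the only attached prompt of the block with age at least $u$. Both spacers therefore head toward it. By (P2), at time $t_2$ they occupy the gaps on the two sides of its lane.

One of these two spacers lies between $J$ and $J'$. Spacers cannot cross attached prompts. This spacer is therefore above $J$ whenever $J$ is attached, and below $J'$ whenever $J'$ is attached. It is the required spacer, and the claim follows.

**Step 4: Summation.** Case (B) and (13) give
$$\mathbb P(z\text{ is starved at level }S\mid\xi_z,\xi_{z'})\lesssim k\Lambda^2\Big(\frac1S+\frac1{1+\Delta}\Big),\tag{15}$$
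and this bound is trivial for $\Delta<4$. Starvation at level $S$ requires $S\le g(\xi_z)$. There are at most $2\Lambda$ such levels, and their values of $k$ sum to at most $2g(\xi_z)/w$. Summing (15) proves (4).

For (3), case (A) shows that starvation at level $S$ requires $\mathcal C_{\{z\}}(s,h)$ to fail. For large $w$ we have $h\ge88k$ and $h\ge64\Lambda$, so (14) covers a failure of (C2).

If (C1) fails, some site $z'\ne z$ of the block satisfies
$$\xi_{z'}>\frac S{128\Lambda}\qquad\text{and}\qquad\Delta\le2S+2\xi_{z'}.$$
For a given $z'$, this event depends only on $\xi_{z'}$. By Markov's inequality for $\xi_{z'}^2$, it has probability $\lesssim\Lambda^2/(S+\Delta)^2$. Multiplying by (15) and summing over $z'$ gives
$$\mathbb P(z\text{ is starved at level }S\mid\xi_z)\lesssim w^{-8}+k^2\Lambda^4\sum_{\Delta\ge0}\frac1{(S+\Delta)^2}\Big(\frac1S+\frac1{1+\Delta}\Big)\lesssim\frac{\Lambda^5}{w^2}.$$
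The last step uses $k/S=1/w$ and $\log S\lesssim\Lambda$. Summing over the $2\Lambda$ levels proves (3). ∎
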